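# Semi-supervised mean estimation with overlap only along an unknown index: Minimax rates up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

We study estimation of $\theta_0=\mathbb E(Y)$ from $M$ units when labels are missing at random and positivity may fail. The regression follows a single index model with an unknown direction and a link of Hölder smoothness $\alpha\ge1$. The labelling probability, averaged given the true index, lies within a factor $\Gamma$ of a possibly vanishing level $\pi_M^*$. Otherwise it is arbitrary, and labelling may be deterministic. A known direction would give the usual rate $(M\pi_M^*)^{-1/2}$, up to logarithms. Suppose that the covariate density is bounded above and below on a ball of fixed dimension $p\ge2$ and that $\Gamma$ is a large enough constant. We prove that, up to logarithms, the minimax rate is instead

$$\min\left\{1,\ \frac{M^{-\alpha/(2\alpha+1)}}{\pi_M^*}+\frac1{\sqrt{M\pi_M^{*3}}}\right\}.$$

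Uniform consistency therefore needs about $M^{2/3}$ labels, however smooth the link. The rate is attained by weights that balance two candidate indices at a time. For sufficiently sparse indices and well-conditioned log-concave covariates of diverging dimension, under a mild condition on two coordinates, we obtain the same consistency threshold, and the same rate when $\alpha=1$.

**KEYWORDS**
dimension reduction, minimax rate, missing at random, positivity, semi-supervised learning

## 1 | INTRODUCTION

In semi-supervised learning, covariates are recorded for many units and outcomes for only a few. When the labelled units are a random subsample, estimation of the population mean is well understood (Zhang et al., 2019; Zhang & Bradic, 2022). In practice, they are often chosen because of their covariates. Kallus and Mao (2020), Zhang et al. (2023) and Testa et al. (2025) treated this as a missing at random (MAR) problem whose propensity score (PS) decays with the total sample size $M$.

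Su et al. (2024) combined this framework with a single index model (SIM), following the dimension reduction approach of Hu et al. (2010). Their aim was to understand kernel weighting estimators when the usual overlap condition is violated, and they reported the rate $(M\pi_M^*)^{-1/2}$, where $\pi_M^*$ is the labelling rate. Their PS is an offset logistic function, so it is small but everywhere positive. They also assume a consistent estimator of the index. This leaves open the case in which some types of unit are never labelled.

Dimension reduction appears well suited to that case. If the regression depends on $\mathbf X$ only through $\mathbf X'\boldsymbol\beta$, labels seem to be needed only at every value of $\mathbf X'\boldsymbol\beta$. Such weakening of overlap is a recognised attraction of prognostic scores and sufficient dimension reduction (Hansen, 2008; Luo et al., 2017; D'Amour et al., 2021). However, the index must be learned from the same selected sample. We determine what this costs.

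Khan and Tamer (2010) showed that poor overlap can slow estimation. Armstrong and Kolesár (2021) and Mou et al. (2023) obtained optimal procedures without strong overlap for convex regression classes; see also the recent preprint *Extrapolation beyond overlap* (2027). A SIM with an unknown direction is not convex. Kalavasis et al. (2024) proved extrapolation inequalities for polynomials. Dong and Ma (2023) did so for additive functions with overlapping marginals, under a spectral condition on the labelled distribution. That condition can fail here, and its failure is what produces the nonparametric rate. We know of no earlier minimax rate under overlap along an unknown index.

Our contributions are as follows. Let $n=M\pi_M^*$, and let the PS lie between a floor $\underline\pi_M\ge0$ and a ceiling $K\pi_M^*\le1$. For links of smoothness $\alpha\ge1$, put

$$r_M=\min\left[1,\ (M\underline\pi_M)^{-1/2},\ K\left\{(nK)^{-\alpha/(2\alpha+1)}+n^{-1/2}\right\}\right].\tag{1.1}$$

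First, for covariate densities bounded above and below on a ball of fixed dimension, and a large enough overlap constant, $r_M$ is the minimax rate up to logarithms. The rate of Su et al. (2024) is the case $\underline\pi_M\asymp\pi_M^*$. Without a floor, the rate is $n^{-\alpha/(2\alpha+1)}$ even for bounded $K$. Without a ceiling either, consistency needs $M\pi_M^{*3}\to\infty$. Second, we prove an extrapolation inequality for well-conditioned log-concave covariates in any dimension. For sufficiently sparse indices, it matches our lower bound up to logarithms when $\alpha=1$ or $K$ is bounded. Third, our estimator comes with a uniformly valid confidence set and uses no PS model.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the supporting information at the end. The paper is theoretical and contains no numerical study.

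## 2 | METHODOLOGY

### 2.1 | Notation

We observe IID copies $(D_i,D_iY_i,\mathbf X_i)$, $i=1,\dots,M$, where $\mathbf X\in\mathbb R^p$, $p\ge2$, and $D$ indicates that $Y$ is observed. The PS is $\pi_M(\mathbf x)=\mathbb P(D=1\mid\mathbf X=\mathbf x)$. We write $\mathbb P_MF=M^{-1}\sum_iF(\mathbf X_i)$, and $|I|$ for the Lebesgue measure of $I\subset\mathbb R$.

Fix $\alpha\ge1$ and let $k_\alpha=\lceil\alpha\rceil-1$. Let $\mathcal G$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,k_\alpha$ are bounded by one, the last being $(\alpha-k_\alpha)$-Hölder with constant one. Every member of $\mathcal G$ is 1-Lipschitz. The SIM is

$$Y=g(\mathbf X'\boldsymbol\beta)+\varepsilon,\qquad g\in\mathcal G,\quad\|\boldsymbol\beta\|_2=1,\quad\|\boldsymbol\beta\|_0\le q.\tag{2.1}$$

Taking $q=p$ imposes no sparsity.

The labelling is described by a constant $\Gamma\ge1$ and three levels $0\le\underline\pi_M\le\pi_M^*\le\overline\pi_M\le1$:

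$$\underline\pi_M\le\pi_M(\mathbf X)\le\overline\pi_M,\qquad\Gamma^{-1}\pi_M^*\le\mathbb E\{\pi_M(\mathbf X)\mid\mathbf X'\boldsymbol\beta\}\le\Gamma\pi_M^*.\tag{2.2}$$

We call the second condition *index overlap*. The first is vacuous when $\underline\pi_M=0$ and $\overline\pi_M=1$. Set $n=M\pi_M^*$, assumed to be at least one, and $K=\overline\pi_M/\pi_M^*$.

**Remark 2.1.** Index overlap does not identify $\theta_0$ if the link may jump. Let $(X_1,X_2)$ be uniform on $[0,1]^2$, and label a unit when $1\{X_1>1/3\}=1\{X_2>2/3\}$. Both coordinates satisfy index overlap. The two indicators are single index functions that agree on every labelled unit, yet their means differ. Smoothness of the link is therefore needed for identification, as in a regression discontinuity design.

### 2.2 | Estimation via pairwise balancing

Let $\mathcal B$ be a minimal $M^{-6}$-net of the $q$-sparse unit vectors, and put $\ell=\log(M|\mathcal B|)$, where $|\mathcal B|$ is its cardinality. Then $\log M\le\ell\le Cq\log(pM)$. For an interval $I$, let $N_{\mathbf b}(I)$ count the units with $\mathbf X_i'\mathbf b\in I$, and let $N^1_{\mathbf b}(I)$ count the labelled ones.

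**Step 1.** Retain $\mathbf b\in\mathcal B$ if, for every interval $I$,

$$\frac{\pi_M^*}{4\Gamma}N_{\mathbf b}(I)-C_0\ell\le N^1_{\mathbf b}(I)\le4\Gamma\pi_M^*N_{\mathbf b}(I)+C_0\ell.\tag{2.3}$$

Here $C_0$ is a sufficiently large constant depending only on $\Gamma$.

**Step 2.** For weights $\mathbf w$ on the labelled units, define the imbalance

$$B_{\mathbf b}(\mathbf w)=\sup_{h\in\mathcal G}\Big|\sum_{i:D_i=1}w_ih(\mathbf X_i'\mathbf b)-\frac1M\sum_{i=1}^Mh(\mathbf X_i'\mathbf b)\Big|.$$

For each unordered pair of retained directions, possibly equal, solve the convex problem

$$\Delta_{\mathbf{ab}}=\min_{\mathbf w}\left\{B_{\mathbf a}(\mathbf w)+B_{\mathbf b}(\mathbf w)+2\sqrt\ell\,\|\mathbf w\|_2\right\}.\tag{2.4}$$

With minimising weights, let $\mathcal C_{\mathbf{ab}}$ be the closed interval with centre $\sum_{D_i=1}w_iY_i$ and radius $\Delta_{\mathbf{ab}}+3\sqrt{\ell/M}$.

**Step 3.** With both directions ranging over those retained, put

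$$\mathcal C=[-1,1]\cap\bigcup_{\mathbf a}\bigcap_{\mathbf b}\mathcal C_{\mathbf{ab}}.\tag{2.5}$$

Let $\hat\theta$ be the smallest point of $\mathcal C$, or zero if $\mathcal C$ is empty.

**Remark 2.2.** The interval $\mathcal C_{\mathbf{ab}}$ is valid if either direction is correct, so the index need not be estimated. Problem (2.4) is a minimax linear problem in the sense of Donoho (1994). Handling a union of convex classes through its pairs follows Cai and Low (2004) and Juditsky and Nemirovski (2020). What is new is the bound on $\Delta_{\mathbf{ab}}$ for every labelling mechanism and every angle between the directions.

## 3 | THEORETICAL PROPERTIES

We use the following conditions.

**Assumption 1.** Model (2.1) holds, $Y$ and $D$ are independent given $\mathbf X$, and $\mathbb E(e^{u\varepsilon}\mid\mathbf X)\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Assumption 2.** The PS is measurable and satisfies (2.2) almost surely.

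**Assumption 3.** The law of $\mathbf X$ lies between $A^{-1}\mu$ and $A\mu$, where $\mu$ is a centred log-concave law whose covariance eigenvalues lie in $[A^{-1},A]$.

**Assumption 4.** In Assumption 3, $p$ is fixed and $\mu$ is uniform on the unit ball.

**Assumption 5.** The first two coordinates satisfy $\mathbb P(X_2<0\mid X_1)\ge\kappa$ and $\mathbb P(X_1<0\mid X_2)\ge\kappa$ for a constant $\kappa>0$.

Assumption 3 covers standard Gaussian covariates and independent uniform covariates in any dimension. Assumption 4 is used only for the sharper upper bound. Assumption 5 is used only for the lower bound. It follows from Assumption 4, and it also holds if the two coordinates are independent under $\mu$.

Positive constants $c,C$ may depend on $\alpha,A,\Gamma,\kappa$, and on $p$ only under Assumption 4. We write $x\lessapprox y$ if $x\le C\ell^Cy$, and $x\approx y$ if this holds in both directions.

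**Lemma 3.1.** Under Assumptions 1–3, $\mathbb P(\theta_0\in\mathcal C)\ge1-C/M$, and the diameter of $\mathcal C$ is at most $2\max\Delta_{\mathbf{ab}}+6\sqrt{\ell/M}$. Moreover, $\Delta_{\mathbf{ab}}$ is the largest value of $\mathbb P_MF$ over functions satisfying

$$F(\mathbf x)=g(\mathbf x'\mathbf a)-h(\mathbf x'\mathbf b),\qquad g,h\in\mathcal G,\qquad\sum_{i=1}^MD_iF(\mathbf X_i)^2\le4\ell.\tag{3.1}$$

The question is thus how far apart two single index functions can be when they nearly agree on the labelled units. The next lemma, our main technical result, answers it.

**Lemma 3.2.** Under Assumptions 2 and 3, with probability at least $1-C/M$, the following hold for all retained $\mathbf a,\mathbf b$ and all $F$ in (3.1).

(a) $\int|F|\,d\mu\lessapprox(K^2/n)^{\alpha/(2\alpha+1)}$. If $\mathbf a=\pm\mathbf b$, then $\int|F|\,d\mu\lessapprox n^{-1/2}$.

(b) Under Assumption 4, $\int|F|\,d\mu\lessapprox K\{(nK)^{-\alpha/(2\alpha+1)}+n^{-1/2}\}$.

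The reason is that each value of one index is paired with at least a fraction of order $1/K$ of the values of the other. The two links can then agree only near about $K$ levels. A smooth link takes time to pass between these levels, and the labelled data detect the passages. The case $\mathbf a=\mathbf b$ shows that a known index gives the rate $n^{-1/2}$, up to logarithms, for every $K$.

**Theorem 3.1.** Under Assumptions 1–3,

$$\mathbb E|\hat\theta-\theta_0|\lessapprox\min\left\{1,\ (M\underline\pi_M)^{-1/2},\ (K^2/n)^{\alpha/(2\alpha+1)}\right\}.\tag{3.2}$$

If Assumption 4 also holds, then $\mathbb E|\hat\theta-\theta_0|\lessapprox r_M$. With probability at least $1-C/M$, the set $\mathcal C$ contains $\theta_0$ and its diameter satisfies the same bounds.

The procedure does not use $\underline\pi_M$, $\overline\pi_M$ or the covariate law, so it adapts to all three. For the converse, fix a covariate law and let $\mathcal R_M=\inf_{\tilde\theta}\sup\mathbb E|\tilde\theta-\theta_0|$. The supremum is over all distributions with this covariate law that satisfy Assumptions 1 and 2.

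**Theorem 3.2.** Under Assumptions 3 and 5, there is a constant $\Gamma_0=\Gamma_0(A,\kappa)$ such that $\mathcal R_M\ge c\,r_M$ whenever $\Gamma\ge\Gamma_0$. This remains true if the PS is known, the errors are standard normal, and the index is known to be either $X_1$ or $X_2$.

Uncertainty between just two directions is thus enough to cause the whole loss in (1.1). Comparing the two theorems gives the following.

**Corollary 3.1.** Suppose that Assumptions 3 and 5 hold, $\Gamma\ge\Gamma_0$, and $q\log p$ is at most a fixed power of $\log M$.

(a) $\mathcal R_M$ equals $r_M$ up to a power of $\log M$ in each of three cases: Assumption 4 holds; $\alpha=1$; or $K$ is at most a fixed power of $\log M$.

(b) Let $\underline\pi_M=0$ and $\overline\pi_M=1$. For every $\alpha\ge1$, the condition $M\pi_M^{*3}\to\infty$ is necessary for $\mathcal R_M\to0$, and $M\pi_M^{*3}/(\log M)^C\to\infty$ is sufficient.

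For example, take Assumption 4, $\alpha=2$, no floor or ceiling, and $\pi_M^*=M^{-\gamma}$. Up to logarithms, the rate with a known index is $M^{-(1-\gamma)/2}$, while the minimax rate is as follows.

| Labelling rate | Minimax rate |
|---|---|
| $0\le\gamma\le1/5$ | $M^{-(2/5-\gamma)}$ |
| $1/5\le\gamma<1/3$ | $M^{-(1-3\gamma)/2}$ |
| $1/3\le\gamma\le1$ | No uniformly consistent estimator |

**Remark 3.1.** The least favourable links have amplitude of order $r_M$. Theorem 3.2 therefore concerns uniform guarantees, and it does not rule out faster convergence at a fixed link. When $M\pi_M^{*3}$ stays bounded in Corollary 3.1(b), these links have constant amplitude, so the inconsistency is not caused by a weak signal.

## 4 | CONCLUSION

Under our conditions, a SIM can replace positivity in semi-supervised mean estimation, but it does not preserve the rate $(M\pi_M^*)^{-1/2}$ uniformly. The attainable precision depends on how concentrated the labelling can be, as well as on the number of labels. Formula (1.1) also shows when a randomly labelled subsample improves the rate, since such a subsample supplies a floor $\underline\pi_M$.

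Several questions remain. We have not determined the logarithmic factors or the sharp dependence on the sparsity. For general log-concave covariates, our bounds do not match when $\alpha>1$ and $K$ grows polynomially. The estimator needs $\alpha,q,\Gamma,\pi_M^*$ and the scales of the link and noise. It also searches a fine net, so a practical algorithm is still needed.

## SUPPORTING INFORMATION

For the upper bounds we may assume that $M$ is large, since bounded $M$ is covered by the constants.

### S.1 | Preliminaries

We use standard properties of log-concave laws (Lovász & Vempala, 2007). Marginals of $\mu$ are log-concave. The projection on a unit vector has a unimodal density bounded by $C$ and tail probabilities at most $Ce^{-cu}$. The densities of one or two coordinates lie between $c$ and $C$ within distance $c$ of the origin. We also need two elementary facts.

**(F1)** If $\varphi$ is a log-concave density, $\varphi(u_0)\ge e^{-C\ell}$ and $|u-u_0|\ge e^{-C\ell}$, then $\varphi(u)\le C'\ell/|u-u_0|$.

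To see this, put $v=\varphi(u)|u-u_0|$. Between $u_0$ and $u$, the density dominates its log-linear interpolant. Integrating gives $v\le1+\log_+\{\varphi(u)/\varphi(u_0)\}\le1+\log_+v+2C\ell$.

**(F2)** If $g\in\mathcal G$ has oscillation at most $R>0$ on an interval $Q$, its Lipschitz constant on $Q$ is at most $CR/\min(|Q|,R^{1/\alpha})$.

This is immediate for $\alpha=1$. For $\alpha>1$, take a subinterval of length $u=\min(|Q|,R^{1/\alpha})$ containing a given point $x$. There the Taylor polynomial at $x$ is within $u^\alpha\le R$ of $g$. Markov's inequality for polynomials bounds its derivative at $x$ by $CR/u$.

Choose $\Lambda=C\ell$ so that each unit projection exceeds $\Lambda-1$ in absolute value with probability at most $e^{-3\ell}$, under both $\mu$ and the covariate law. For $\mathbf a,\mathbf b\in\mathcal B$, write $S=\mathbf X'\mathbf a$ and $T=\mathbf X'\mathbf b$. Let $f_S$ be the density of $S$ under $\mu$. If $\mathbf a\ne\pm\mathbf b$, let $f$ be the log-concave joint density of $(S,T)$, and define the convex set

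$$\Omega=\{(s,\tau)\in[-\Lambda,\Lambda]^2:f(s,\tau)\ge e^{-6\ell}\}.$$

Let $\mathcal E$ be the event that the following hold for all $\mathbf a,\mathbf b\in\mathcal B$.

- **(E1)** For every product of intervals, the number $N$ of units with $(S_i,T_i)$ in it satisfies $\frac12\mathbb EN-C\ell\le N\le2\mathbb EN+C\ell$. The same holds for the number of labelled units.
- **(E2)** The empirical distribution function of $S$ is uniformly within $\sqrt{\ell/M}$ of the true one.
- **(E3)** All $|S_i|\le\Lambda$, and all $(S_i,T_i)\in\Omega$ if $\mathbf a\ne\pm\mathbf b$.

For one pair, (E1) fails with probability at most $e^{-3\ell}$, by the relative deviation inequality for a class of VC dimension four (Boucheron et al., 2005, Theorem 5.1). Property (E2) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. A unit violates (E3) for a given pair with probability at most $2e^{-3\ell}+4A\Lambda^2e^{-6\ell}$. Union bounds give $\mathbb P(\mathcal E)\ge1-C/M$. On $\mathcal E$, integration by parts yields

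$$\sup_{g\in\mathcal G}|\mathbb P_Mg(S)-\mathbb Eg(S)|\lessapprox M^{-1/2}.\tag{S.1}$$

### S.2 | Proof of Lemma 3.1

Let $\mathbf a\in\mathcal B$ be nearest to $\boldsymbol\beta$. By Chebyshev's inequality and the bounded index density, with probability $1-C/M$,

$$\max_i|\mathbf X_i'(\mathbf a-\boldsymbol\beta)|\le M^{-5},\qquad\min_{i\ne j}|(\mathbf X_i-\mathbf X_j)'\boldsymbol\beta|>2M^{-5}.$$

The two directions then order the units identically. The inequality in (E1), applied to $\boldsymbol\beta$, and index overlap show that $\boldsymbol\beta$ satisfies (2.3) with probability $1-C/M$. Hence $\mathbf a$ is retained.

The weights depend only on the covariates and labelling indicators. With probability $1-C/M$, therefore, $|\sum w_i\varepsilon_i|\le2\sqrt\ell\|\mathbf w\|_2$ for all pairs containing $\mathbf a$. Hoeffding's inequality gives $|\mathbb P_Mg(\mathbf X'\boldsymbol\beta)-\theta_0|\le2\sqrt{\ell/M}$ with the same probability. Comparison with $\mathbf w=0$ shows that $\Delta_{\mathbf{ab}}\le2$, so $\|\mathbf w\|_2\le1$. Replacing $\boldsymbol\beta$ by $\mathbf a$ thus costs at most $(1+\sqrt M)M^{-5}\le\sqrt{\ell/M}$. It follows that $\theta_0\in\mathcal C_{\mathbf{ab}}$ for every retained $\mathbf b$.

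Two points of $\mathcal C$ contributed by $\mathbf a$ and $\mathbf b$ both lie in $\mathcal C_{\mathbf{ab}}$. This proves the diameter bound.

Finally, symmetry of $\mathcal G$ gives

$$B_{\mathbf a}(\mathbf w)+B_{\mathbf b}(\mathbf w)=\sup_F\Big\{\mathbb P_MF-\sum_{D_i=1}w_iF(\mathbf X_i)\Big\},$$

where $F=g(S)-h(T)$ with $g,h\in\mathcal G$. The vectors $(F(\mathbf X_i))_{i\le M}$ form a compact convex set, so the minimax theorem allows us to minimise over $\mathbf w$ first in (2.4). That minimum is $\mathbb P_MF$ if $\sum D_iF(\mathbf X_i)^2\le4\ell$, and $-\infty$ otherwise. ∎

### S.3 | From the sample to conditional laws

In Sections S.3–S.5 we work on $\mathcal E$ and fix retained $\mathbf a,\mathbf b$ and a function $F$ in (3.1). The next lemma also holds with the two indices exchanged.

**Lemma S.1.** (i) There are disjoint intervals $I\subset[-\Lambda,\Lambda]$, called the cells of $S$, with masses $\mu_I=\mu(S\in I)$ satisfying

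$$N^1_{\mathbf a}(I)\ge cn\mu_I,\qquad\sum_I\mu_I|I|^2\lessapprox1/n,\qquad1-\sum_I\mu_I\lessapprox1/n.$$

(ii) If $\mathbf a\ne\pm\mathbf b$, there is a function $d:\mathbb R\to[0,2]$ with $\int d^2f_S\lessapprox1/n$ and the following property. Whenever $d(s)<2$, some $\tilde s$ with $f_S(\tilde s)>0$ satisfies

$$|\tilde s-s|\le d(s),\qquad\mu\{|T|\le\Lambda,\ |h(T)-g(s)|\le d(s)\mid S=\tilde s\}\ge c/K.\tag{S.2}$$

*Proof.* Put $\zeta=C_1\ell\Lambda/n$, with $C_1$ large. Starting at $-\Lambda$, cut off successive intervals with $|I|\mu_I=\zeta$ for as long as possible. The remaining interval either has length at least one and mass at most $\zeta$, or lies in $[\Lambda-1,\Lambda]$. Thus the uncovered mass is at most $2\zeta$. Also $\sum\mu_I|I|^2\le2\Lambda\zeta$. Since

$$n\mu_I=C_1\ell\Lambda/|I|\ge C_1\ell/2,\tag{S.3}$$

(2.3) and (E1) give $N^1_{\mathbf a}(I)\ge cn\mu_I$, with $c$ independent of $C_1$. This proves (i).

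Let $e_I^2$ be the average of $F^2$ over the labelled units in cell $I$. By (3.1), $\sum\mu_Ie_I^2\le C\ell/n$. Set $d=\min(2,2e_I+2|I|)$ on $I$, and $d=2$ outside the cells. Then $\int d^2f_S\lessapprox1/n$.

At least half of the labelled units in $I$ have $|F|\le2e_I$. Divide $[-\Lambda,\Lambda]$ into at most $4\Lambda/|I|$ intervals of length at most $|I|$. Let $J$ be the union of those containing the $T$-value of such a unit. Summing (E1) over these intervals gives

$$cn\mu_I/2\le2AM\overline\pi_M\,\mu(S\in I,T\in J)+4C\ell\Lambda/|I|.$$

By (S.3), the last term is absorbed on the left if $C_1$ is large. Hence $\mu(T\in J\mid S=\tilde s)\ge c/K$ for some $\tilde s\in I$. For $s\in I$ and $\tau\in J$, the Lipschitz property gives $|h(\tau)-g(s)|\le2e_I+2|I|$. This proves (ii). ∎

### S.4 | Proof of Lemma 3.2(a)

**Step 1: oscillation along a segment.** Suppose that $\mathbf a\ne\pm\mathbf b$. Take $(s,\tau),(s^\circ,\tau^\circ)\in\Omega$. Let $Q$ be the closed interval between $s$ and $s^\circ$, and let $R$ be the oscillation of $g$ on $Q$. We claim that if $R\ge\max(100|\tau-\tau^\circ|,n^{-1/2})$, then

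$$\int_Qd(x)^2dx\gtrapprox(R/K)^2\min(|Q|,R^{1/\alpha}).\tag{S.4}$$Let $x_0,x_1\in Q$ attain the extremes of $g$. Choose an interval $\mathcal Y\subset g(Q)$ of length $R/8$, at distance at least $R/8$ from both extremes and at least $R/4$ from $h(\tau)$. Either the second or the seventh eighth of $g(Q)$ qualifies. Put $\delta=R/(C_2K\ell^2)\le R/16$.

Suppose that $x$ lies between $x_0$ and $x_1$, with $g(x)=y\in\mathcal Y$ and $d(x)\le\delta$. Then $x$ is at least $R/8$ from $x_0$ and $x_1$, so $\tilde x\in Q$. By convexity, $(\tilde x,u_0)\in\Omega$ for some $u_0$ between $\tau$ and $\tau^\circ$.

Any $u$ with $|h(u)-y|\le\delta$ has $|u-\tau|\ge R/8$, and hence $|u-u_0|\ge|u-\tau|/2$. Applying (F1) to the conditional density in (S.2) gives

$$\frac cK\le C\ell\int_{R/8\le|u-\tau|\le2\Lambda}1\{|h(u)-y|\le\delta\}\frac{du}{|u-\tau|}.$$

The right side depends on $x$ only through $y$, and its integral over $y$ is at most $C\ell^2\delta$. For large $C_2$, the inequality therefore holds only for a set of $y$ of measure at most $CK\ell^2\delta\le R/16$.

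The other levels in $\mathcal Y$ have measure at least $R/16$. By (F2), their preimage between $x_0$ and $x_1$ has measure at least $c\min(|Q|,R^{1/\alpha})$. On this preimage $d>\delta$, which proves (S.4).

**Step 2: a coupling.** Hold the data fixed and draw $(S,T)$ from $\mu$. If $T$ lies in one of its cells, choose a labelled unit uniformly from that cell and call its indices $(S^\circ,T^\circ)$. The event that $T$ lies in no cell has probability $\lessapprox1/n$ and can be discarded, since $|F|\le2$. In this step, probabilities and expectations refer to this experiment.

By Lemma S.1(i), each labelled unit is chosen with probability at most $C/n$. Together with (3.1), (2.3) and (E1), that lemma gives

$$\mathbb E|F(S^\circ,T^\circ)|+\mathbb E|T-T^\circ|\lessapprox n^{-1/2},\qquad\mathbb P(S^\circ\in I)\le C\{\mu(S\in I)+\ell/n\}\tag{S.5}$$

for every interval $I$. With $Q$ and $R$ defined from $S$ and $S^\circ$,

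$$|F(S,T)|\le R+|F(S^\circ,T^\circ)|+|T-T^\circ|.$$

If $\mathbf a=\pm\mathbf b$, then $R\le|T-T^\circ|$ and the proof is complete.

Otherwise, let $\mathcal H$ be the event that $(S,T)\in\Omega$, that $f_S\ge n^{-1/2}$ at both $S$ and $S^\circ$, and that $R\ge\max(100|T-T^\circ|,n^{-1/2})$. The set $\{f_S<n^{-1/2}\}$ is a union of at most two intervals and has mass $\lessapprox n^{-1/2}$. Thus (S.5) gives $\mathbb E(R;\mathcal H^c)\lessapprox n^{-1/2}$.

On $\mathcal H$, we have $n^{-1/2}\le|Q|\le2\Lambda$ and $f_S\ge n^{-1/2}$ throughout $Q$. If $x\in Q$ and $|Q|\le u$, one of $S,S^\circ$ lies within $u$ of $x$ on the side away from the mode of $f_S$. For $u\ge n^{-1/2}$ and $f_S(x)\ge n^{-1/2}$, it follows that

$$\mathbb P(\mathcal H,\ x\in Q,\ |Q|\le u)\le C\{uf_S(x)+\ell/n\}\le C\ell uf_S(x).$$

Summing over dyadic $u$ gives $\mathbb E(1\{x\in Q\}/|Q|;\mathcal H)\lessapprox f_S(x)$. Therefore $Z=1_{\mathcal H}|Q|^{-1}\int_Qd^2$ has $\mathbb EZ\lessapprox1/n$.

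On $\mathcal H$, (S.4) yields $R\lessapprox KZ^{1/2}+(K^2Z)^{\alpha/(2\alpha+1)}$. Jensen's inequality proves the result when $K^2\le n$. It is trivial when $K^2>n$. ∎

### S.5 | Proof of Lemma 3.2(b)

We may assume that $K^2\le n$ and $\mathbf a\ne\pm\mathbf b$. Reflecting $h$ if necessary, let the angle between the directions be $t\in(0,\pi/2]$. Here $\pi$ without a subscript is the usual constant.

**Step 1: geometry.** Regard $S$ and $T$ as living on two separate copies of $[-1,1]$, called lines. Let $G$ equal $g$ on the first and $h$ on the second. Define $d$ on both by Lemma S.1, and write $\mu$ for the marginal measure on each.

Put $\phi(x)=\arccos x$ and $v(x)=\sqrt{1-x^2}$. Each marginal density is a constant times $v^{p-1}$. The joint density at $(x,z)$ is at most $Ct^{-1}\min\{v(x),v(z)\}^{p-2}$. Hence the conditional density of the other index given $x$ is at most

$$\frac{C\min\{v(x),v(z)\}^{p-2}}{t\,v(x)^{p-1}}.\tag{S.6}$$

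Call the points $z$ in its support the *partners* of $x$. Lifting the ball to a hemisphere and using the spherical triangle inequality gives

$$|\phi(z)-\phi(x)|\le t,\quad\phi(z)\ge|\phi(x)-t|,\quad\pi-\phi(z)\ge|\pi-\phi(x)-t|.\tag{S.7}$$

The *core* of a line consists of the points with $t/8\le\phi\le\pi-t/8$. The rest forms two *caps*. Core points have depth $\rho=1$. A cap point has depth $\rho\in\{1/2,1/4,\dots\}$ if $\rho t/8\le\min(\phi,\pi-\phi)<\rho t/4$.

For an integer $0\le k\le\pi/t$, let $U_{k,j}$ be the set of points on both lines with $|\phi-kt|\le jt$. Put $j_*=\lceil\ell^2\rceil$ and

$$v_k=t+\sin(kt),\quad\lambda_k=tv_k,\quad f_k=v_k^{p-1},\quad m_k=\lambda_kf_k,\quad\mathcal D_k=\int_{U_{k,j_*}}d^2\,d\mu.$$

Then $\sum m_k\le C$ and $\sum\mathcal D_k\lessapprox1/n$. On either line, the core of $U_{k,4}$ is an interval of length $\asymp\lambda_k$. Let $\mathcal Y$ be its image under $G$, and let $R=|\mathcal Y|$. Steps 2–4 prove

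$$\mathcal D_k\gtrapprox f_k\min\left\{\lambda_k(R/K)^2,\ K(R/K)^{2+1/\alpha}\right\}.\tag{S.8}$$

We suppress $k$ in those steps and assume that $R>0$.

**Step 2: choosing a scale.** At depth $\rho$ in $U_{j_*}$, we have $v(x)\approx\rho v_k$. Here we use that a cap meets $U_{j_*}$ only if $v_k\approx t$. Let $\nu$ have Lebesgue density $\rho^{p-2}/\lambda$ at depth $\rho$. In $U_{j_*}$, the points of depth $\rho$ have total length $\lessapprox\rho^2\lambda$ and $\nu$-mass $\lessapprox\rho^p$. On them, $d\mu/d\nu\approx\rho m$.

For a sufficiently large power $L$ of $\ell$, the following holds. If $x\in U_j$ has depth $\rho$, $j\le j_*-2$, and $d(x)\le\rho^2\lambda/L$, then

$$\nu\big(U_{j+2}\cap\{|G-G(x)|\le d(x)\}\big)\ge\frac\rho{LK}.\tag{S.9}$$

Indeed, $v(\tilde x)\asymp v(x)$ and $|\phi(\tilde x)-\phi(x)|\le t/8$. By (S.6) and (S.7), the conditional law given $\tilde x$ is supported in $U_{j+2}$ and is $\lessapprox\nu/\rho$. Now apply (S.2). If $x$ is in a cap, (S.7) also shows that the mass so obtained lies in the core of the other line.

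In the spirit of the distance to a measure (Chazal et al., 2011), define

$$\omega_j(y)=\min\big\{u\ge0:\nu(U_j\cap\{|G-y|\le u\})\ge1/(LK)\big\}.$$

This is nonincreasing in $j$, and $\omega_4\le R$ on $\mathcal Y$. Fubini's theorem and Markov's inequality give $|\{\omega_{j_*}\le\delta\}|\lessapprox K\delta$. Thus, for some $\delta\approx R/K$, at least half of $\mathcal Y$ has $\omega_{j_*}>\delta$.

Since $\log(R/\delta)\le C\ell$, each such $y$ has $\omega_{j+4}(y)\ge\omega_j(y)/2$ for some $4\le j\le j_*-4$. Apply the pigeonhole principle to $j$ and to the dyadic size of $\omega_{j+4}$. We obtain one $j$, a scale $H$ with $R/K\lessapprox H\le R$, and a set $\mathcal Y_0\subset\mathcal Y$ such that

$$|\mathcal Y_0|\gtrapprox R,\qquad\omega_{j+4}>2H\ \text{ and }\ \omega_j\le8H\ \text{ on }\mathcal Y_0.$$

Because $H\le C\lambda$, (S.9) implies

$$d(x)>\min(H,\lambda/L)\gtrapprox H\quad\text{if }x\in U_{j+2}\text{ is a core point and }\operatorname{dist}(G(x),\mathcal Y_0)\le H.\tag{S.10}$$

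Suppose first that $H\ge R/L_1$, where $L_1$ is a fixed power of $\ell$. By (F2), the preimage of $\mathcal Y_0$ in the original interval has length $\gtrapprox\min(\lambda,R^{1/\alpha})$. Then (S.10) gives $\mathcal D\gtrapprox fR^2\min(\lambda,R^{1/\alpha})$, which implies (S.8). From now on, we may therefore assume that $R/H$ exceeds any prescribed power of $\ell$.

**Step 3: moving the mass into the core.** Choose $N\gtrapprox R/H$ levels $y_i\in\mathcal Y_0$ separated by at least $100H$. Each band $\{|G-y_i|\le8H\}$ has $\nu$-mass at least $1/(LK)$ in $U_j$.

Call a maximal interval of constant depth in $U_j$ a *block*. Depths below a suitable threshold $\approx1/K$ carry total mass less than $1/(2LK)$, and there are $O(\ell)$ other blocks. After passing to a subfamily, still with $N\gtrapprox R/H$, one block of depth $\rho$ gives every band mass $\gtrapprox1/K$. Disjointness of the bands and the Lipschitz property give

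$$N/K\lessapprox\rho^p\le\rho,\qquad NH\lessapprox\rho^2\lambda.\tag{S.11}$$

As $N$ exceeds any prescribed power of $\ell$, the second relation ensures that $H\le\rho^2\lambda/L$.

Suppose that the block lies in a cap. If, for half of the bands, $d>H$ at all their points in the block, then

$$\mathcal D\gtrapprox NH^2\rho m/K\gtrapprox mN^2H^2/K^2\gtrapprox m(R/K)^2,$$

which proves (S.8). Otherwise, half of the bands contain a point of the block with $d\le H$. By (S.9), each of these bands, widened to $9H$, has mass $\gtrapprox\rho/K$ in the core of $U_{j+2}$ on the other line.

In this last case, and also if the block was already in the core, (S.11) gives the same conclusion. There are a core interval $V\subset U_{j+2}$ and $100H$-separated levels $y_1<\dots<y_N$ in $\mathcal Y_0$, with $N\gtrapprox R/H$, such that

$$|V\cap\{|G-y_i|\le9H\}|\gtrapprox N\lambda/K^2\quad\text{for every }i.\tag{S.12}$$

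**Step 4: the cost of leaving a level.** Group the levels into disjoint consecutive triples. At least half of the triples have span at most $CR/N\lessapprox H$. For one such triple $y_-<y<y_+$, consider the components $Q$ of $V\cap\{y_-<G<y_+\}$. Their total length is $\gtrapprox N\lambda/K^2$, by (S.12).

Each $Q$ has an endpoint where $G$ equals $y_-$ or $y_+$, because $V$ also meets the bands of other triples. By (F2), $G$ remains within $H$ of this value on a part of $Q$ of length $\gtrapprox\min(|Q|,H^{1/\alpha})$. There (S.10) applies. Summing over components and triples gives

$$\mathcal D\gtrapprox fNH^2\min(N\lambda/K^2,H^{1/\alpha})\gtrapprox f\min\{\lambda(R/K)^2,RH^{1+1/\alpha}\}.$$

Since $H\gtrapprox R/K$, this proves (S.8).

**Step 5: comparing the two links.** Let $\mathcal Y_k^g$ and $\mathcal Y_k^h$ be the images of the two cores of $U_{k,4}$. We show that their distance is at most $C(\mathcal D_k/m_k)^{1/2}$.

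On the first line, remove from $U_{k,2}$ the points whose angle is within $t/4$ of $0,t,\pi-t$ or $\pi$. The remainder has angular length at least $t/2$ and mass at least $cm_k$. It therefore contains a point $x$ with $d(x)^2\le C\mathcal D_k/m_k$. There are three cases.

- If $d(x)=2$, the assertion is trivial.
- If $d(x)\le c\lambda_k$ for a small $c$, then $|\phi(\tilde x)-\phi(x)|\le t/8$. By (S.7), all partners of $\tilde x$ lie in the core of $U_{k,4}$. Hence (S.2) bounds the distance by $d(x)$.
- Otherwise, $v(\tilde x)\le v(x)+\sqrt{2d(x)}$. Every partner $z$ of $\tilde x$ thus has $|z-x|\le d(x)+t\{v(\tilde x)+t\}\le Cd(x)$. So (S.2) gives $|g(x)-h(x)|\le Cd(x)$.

Next, a cap point $x\in U_{k,2}$ has $G(x)$ within $d(x)$ of $\mathcal Y_k^g\cup\mathcal Y_k^h$. This is trivial if $d(x)=2$. If $\tilde x$ leaves the cap, then $x$ is within $d(x)$ of the adjacent core endpoint. If it does not, its partners lie in the core of $U_{k,4}$, and (S.2) applies.

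For $(s,\tau)$ in the joint support, put $k=\lfloor\phi(s)/t\rfloor$. Both points lie in $U_{k,2}$, and this value of $k$ has probability at most $Cm_k$. We have shown that

$$|F(s,\tau)|\le|\mathcal Y_k^g|+|\mathcal Y_k^h|+C(\mathcal D_k/m_k)^{1/2}+d(s)+d(\tau).$$

Using (S.8) and $f_k\ge cm_k$,

$$\int|F|\,d\mu\lessapprox n^{-1/2}+K\sum_km_k\left\{\Big(\frac{\mathcal D_k}{m_k}\Big)^{1/2}+\Big(\frac{\mathcal D_k}{Km_k}\Big)^{\alpha/(2\alpha+1)}\right\}.$$

Hölder's inequality, with $\sum m_k\le C$ and $\sum\mathcal D_k\lessapprox1/n$, completes the proof. ∎

### S.6 | Proof of Theorem 3.1

By Lemma 3.1 and (S.1), on $\mathcal E$,

$$\Delta_{\mathbf{ab}}\lessapprox M^{-1/2}+\sup_F\int|F|\,d\mu,$$

with $F$ as in (3.1). Lemma 3.2 supplies the last term in each of (3.2) and (1.1).

For the floor term, we may assume that $M\underline\pi_M\ge C\ell$, since the bound is otherwise trivial. For the analysis only, keep each labelled unit independently with probability $\underline\pi_M/\pi_M(\mathbf X_i)$. Every unit is then kept with probability $\underline\pi_M$, independently of its covariates. With probability $1-C/M$, at least $M\underline\pi_M/2$ units are kept, and the analogue of (S.1) holds for this subsample. Equal weights on it have norm and imbalances $\lessapprox(M\underline\pi_M)^{-1/2}$. They are feasible in (2.4), so every $\Delta_{\mathbf{ab}}$ satisfies this bound.

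Lemma 3.1 now gives the assertions about $\mathcal C$. When $\theta_0\in\mathcal C$, the error of $\hat\theta$ is at most the diameter of $\mathcal C$. The error is always at most two, so the exceptional events contribute at most $C/M$. ∎

### S.7 | Proof of Theorem 3.2

Choose a constant $\xi>0$ such that the joint density of $(X_1,X_2)$ on $[0,\xi]^2$, and both marginal densities on $[0,\xi]$, lie between $c$ and $C$. Put $U=X_1/\xi$ and $V=X_2/(c_0\xi)$. For a sufficiently small constant $c_0\le1$, every $G\ge0$ supported in $[0,1]$ satisfies

$$\mathbb EG(U)-\mathbb EG(V)\ge c\int G.\tag{S.13}$$

**The labelling mechanism.** Take an odd integer $J\in[K+2,K+4]$, and divide $[0,1]$ into $J$ equal intervals. Let $W$ be the event that $U$ and $V$ lie in the same one of them. Define

$$\pi_M(\mathbf X)=\begin{cases}\overline\pi_M&\text{on }W,\\ \pi_M^*&\text{if }U,V\notin[0,1],\\ \underline\pi_M&\text{otherwise.}\end{cases}$$

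Given $U=u\in[0,1]$, the event $W$ has probability $\asymp1/K$. Given $U=u\notin[0,1]$, the second case has probability at least $\kappa$. The same statements hold given $V$. Hence both coordinates satisfy (2.2) when $\Gamma\ge\Gamma_0(A,\kappa)$.

**The links.** Let $\epsilon=c_1r_M$ and $\eta=(C_3\epsilon/J)^{1/\alpha}$, where $C_3$ is large and $c_1$ is then chosen small. Let $\Phi$ be a smooth nondecreasing function that equals zero below $-1/2$ and one above $1/2$. If $\eta\le1/J$, take the staircase

$$G(u)=\frac\epsilon J\sum_{j=1}^{J-1}\operatorname{sign}(J/2-j)\,\Phi\Big(\frac{u-j/J}\eta\Big).$$

If $\eta>1/J$, take $G=\epsilon G_0$, where $G_0\ge0$ is a fixed nonzero smooth function supported in $[0,1]$.

In either case, $G$ is supported in $[0,1]$, $0\le G\le C\epsilon$, and $\int G\ge c\epsilon$. The staircase has disjoint transitions of width $\eta$ and height $\eta^\alpha/C_3$. Thus both $G(\cdot/\xi)$ and $G(\cdot/(c_0\xi))$ belong to $\mathcal G$.

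**The testing bound.** Compare the regressions $G(U)$ and $G(V)$, with this common PS and independent standard normal errors. Their means differ by at least $c\epsilon$, by (S.13).

On $W$, which has probability at most $C/J$, the regressions differ by at most $C\epsilon/J$. For the staircase, they agree on $W$ unless $U$ or $V$ lies in a transition. That part of $W$ has probability at most $C\eta$. The Kullback–Leibler divergence between the two laws of the observed data is therefore

$$\frac M2\mathbb E\big[\pi_M(\mathbf X)\{G(U)-G(V)\}^2\big]\le C\left[nK\Big(\frac\epsilon K\Big)^2\min\Big\{\Big(\frac\epsilon K\Big)^{1/\alpha},\frac1K\Big\}+M\underline\pi_M\epsilon^2\right].$$

By (1.1), $M\underline\pi_M\epsilon^2\le c_1^2$. Also $\epsilon/K$ is at most $2c_1(nK)^{-\alpha/(2\alpha+1)}$ or at most $2c_1n^{-1/2}$. The divergence is consequently at most $Cc_1^2\le1/2$.

Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then shows that every estimator has expected absolute error at least $c\epsilon$ under one of the two laws. Hence $\mathcal R_M\ge c\,r_M$. ∎
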